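# Two Rewards and One Expert Separate Verification from Imitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Setlur, Rajaraman, Levine and Kumar showed that, with $n$ training samples and a budget of $H$ tokens, verifier-based finetuning leads every verifier-free method by $\tilde\Omega(H/\sqrt n)$ when the base model is heterogeneous and anti-concentrated. We give a short proof that uses only Markov's inequality and a union bound. We keep the expert fixed and pair the reward with a "twin" such that no policy does well on both, although the base model covers a good policy for each. In the same worst-case model, and for the same verifier-based algorithm, this gives a gap of $\Omega(H)$ without assuming anti-concentration. We also give short proofs of the two intermediate bounds in the original analysis, which our argument does not need.

## 1 Introduction

A language model can be trained to use a long token budget in two ways. A *verifier-free* (VF) method learns from expert traces. A *verifier-based* (VB) method learns from reward labels on the base model's own traces.

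Setlur et al. [1] separate the two by comparing each with an expert. Their VF lower bound of $H/\sqrt n$ uses a transfer of variance from base model to expert, a partition of the prompts, a Gilbert–Varshamov packing and a $\chi^2$ version of Fano's inequality. Their VB upper bound of $H/n$ uses anti-concentration, a description of the best policy in a $\chi^2$ ball, an extension across horizons and Bernstein's inequality. At $n\asymp H$, the difference is of order $\sqrt H$.

***We show that the separation needs none of these steps.*** A VF method sees only the expert. If the reward changes and the expert does not, the distribution of its output is unchanged. It is therefore enough to find two rewards that no single policy serves well.

***Which property of the base model drives the gap?*** Heterogeneity, the variance of the return at a prompt, suffices. It lets a method with reward labels improve on the base model under either reward.

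> **Main theoretical result.** If the base model's returns have standard deviation $\Omega(H)$, the VB algorithm of [1] leads every VF method by $\Omega(H)$ on one of two rewards. This holds once $n$ exceeds a constant times the log-cardinality of the reward class.

***Overview of the proof.*** Call a trace *early* if its return exceeds the base model's mean by more than a margin $\Delta$. The twin reward pays a bonus of $\Delta$ to traces that are not early. A large gain on the original reward requires early traces, and each one forfeits the bonus. So every policy misses one of two target values. Each target is met by a bounded reweighting of the base model, and a pessimistic verifier competes with all such reweightings.

***Implications.***

1. The separation holds for every bi-level reward with a heterogeneous base model, every prompt distribution and every VF learner. The formal lower bound in [1] assumes uniform prompts, success of every trace by step $H/2$, and a learner whose output lies in the hard family.
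2. More demonstrations do not shrink the gap.

## 2 Related Work

The model, the VB algorithm and the theorem are due to Setlur et al. [1]. We also take three devices from their proofs: reversing a bi-level reward by paying late, tilting a policy linearly in the return, and conditioning the base model on a good event. Their lower bound extends Foster, Block and Misra [2, Thm. G.2], who use two nearby experts and the rewards $\pm r$. That two-point argument is the shortest earlier route we know, and [1] applies it to a single prompt. Wachi et al. [7] build on the bounds of [1]. We know of no other proof of the separation.

Using identical observations under opposite rewards is the no-free-lunch argument of Everitt et al. [3], applied to demonstrations by Armstrong and Mindermann [4]. Our verifier analysis combines the finite-class argument of Blumer et al. [6] with standard pessimism, as in Xie et al. [5]. Our contribution is the threshold twin and its two targets. They make the no-free-lunch argument work within bi-level rewards and remove the comparison with the expert.

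VF methods can *match* an expert up to $O(H\sqrt{\log|\mathcal R|/n})$ for a reward class $\mathcal R$ [8, 9]. This is consistent with our larger gap, since a VB method can surpass the expert.

## 3 Notation and Preliminaries

**Traces and rewards.** Prompts $x$ are drawn from a distribution $\rho$. The prompt set $\mathcal X$ and the vocabulary are finite, and there are at least two tokens. A trace is $\tau=(x,a_1,\dots,a_H)$. A policy is any conditional distribution $\pi(\tau\mid x)$; every such distribution can be sampled token by token. We write $\pi\le C\pi'$ for the pointwise inequality.

A *bi-level reward* consists of bits $r_1\le\dots\le r_H$, where $r_h$ depends only on $(x,a_1,\dots,a_h)$. We identify it with its return $r(\tau)=\sum_h r_h$ and put $J_r(\pi)=\mathbb E_{\rho,\pi}[r(\tau)]$. For $v\in\{1,\dots,H\}$,
$$r(\tau)\ge v\iff r_{H+1-v}=1. \tag{1}$$

**Heterogeneity.** Let $\mu_x$ and $\sigma_{b,x}^2$ be the mean and variance of $r(\tau)$ under the base policy $\pi_b(\cdot\mid x)$. In [1] this variance is written as a sum of per-token variances of $Q$-values. The two agree by orthogonality of martingale increments.

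Put $\sigma_b^2=\mathbb E_\rho\,\sigma_{b,x}^2$, and let $\tilde\sigma_b$ be a median of $\sigma_{b,x}$ under $\rho$. Then
$$\tilde\sigma_b^2/2\le\sigma_b^2\le H^2/4 .$$
A subscript $e$ denotes the same quantities for an expert $\pi_e$.

**Experts.** Experts belong to
$$\Pi_\kappa=\{\pi:\ \mathbb E_\rho\,\chi^2(\pi(\cdot\mid x)\,\|\,\pi_b(\cdot\mid x))\le\kappa\}.$$
Let $\bar\pi_\kappa$ maximize $J_r$ over this ball, and let $\kappa_x$ be its divergence at $x$. The base policy is *$c_0$-anti-concentrated* if, at every prompt, it gives probability at least $c_0$ to $\{r\ge\mu_x+\sigma_{b,x}\sqrt{\kappa_x}\}$. Anti-concentration *at horizon $h_0$* refers to the problem truncated to $h_0$ tokens.

## 4 What Does It Mean to Beat Every Verifier-Free Method?

An *instance* is a true reward $f$ together with an expert.

- A VF algorithm receives $n$ independent expert traces and returns any policy $\hat\pi^{\rm vf}$. It may be randomized.
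- A VB algorithm receives $n$ independent base traces labelled by $f$ and returns $\hat\pi^{\rm vb}$.

Both may know $\rho$, $\pi_b$ and a finite class $\mathcal R$ of bi-level rewards containing $f$.

On one fixed instance, some VF algorithm ignores its data and returns an optimal policy. A claim about all VF algorithms must therefore be a worst case over a family. This is its meaning in [1], where the separation is deduced from a lower bound that maximizes over alternate experts and alternate rewards in $\mathcal R$ [1, Thm. 5.4].

**Definition 1.** A VB algorithm *leads by $\Gamma$ with probability $p$* on a family of instances if, for every VF algorithm, the family has an instance on which
$$\Pr\big[J_f(\hat\pi^{\rm vb})-J_f(\hat\pi^{\rm vf})\ge\Gamma\big]\ge p .$$

In these terms, [1, Thm. 5.8] assumes $\tilde\sigma_b=\Omega(H)$ and anti-concentration. For large $n$, it gives a lead of $\tilde\Omega(H/\sqrt n)$ with constant probability. Its family includes the given reward and expert, and consists of bi-level rewards and experts in a $\chi^2$ ball around $\pi_b$. The headline statement [1, Thm. 5.1] is the consequence that a suitable base policy gives a lead of $\tilde\Omega(\sqrt H)$.

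## 5 Theory: Why Is Heterogeneity Enough?

> **Theorem 2 (Main result; informal).** For every bi-level reward, every base policy with $\tilde\sigma_b=\Omega(H)$ and every expert, a simple VB algorithm leads by $\Omega(H)$ for all sufficiently large $n$. The family consists of the given instance and one other with the same expert.

**Key insight.** Fix an integer
$$1\le\Delta\le\frac{\sigma_b^2}{2H}. \tag{2}$$
In particular, $\Delta\le H/8$. Define the early traces and the twin reward by
$$G=\{\tau: r(\tau)>\mu_x+\Delta\},\qquad r^\dagger(\tau)=1+\Delta\,\mathbf 1\{\tau\notin G\}.$$
The constant $1$ makes every expert trace correct, meaning of positive return, under the twin. We measure both kinds of algorithm against the targets
$$V_r=J_r(\pi_b)+2\Delta,\qquad V_{r^\dagger}=1+\Delta .$$
Appendix A contains the complete proofs for this section.

### 5.1 No Policy Meets Both Targets

The twin is a legal reward because earliness is known before the bonus must be paid.

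**Lemma 3.** Let $r$ be bi-level. For each prompt, take an integer $0\le\Delta_x<H$ and a real number $t_x\ge\Delta_x$. Then $1+\Delta_x\mathbf 1\{r(\tau)\le t_x\}$ is a bi-level reward. In particular, $r^\dagger$ is bi-level.

**Proposition 4.** Every policy $\pi$ satisfies $J_f(\pi)\le V_f-\Delta^2/H$ for some $f\in\{r,r^\dagger\}$.

**Reading this statement.** The claim is deterministic and covers all policies, including those outside the support of $\pi_b$. It takes the place of the information-theoretic lower bound.

### 5.2 A Verifier Nearly Meets Either Target

> **Algorithm 1 (Setlur et al. [1]).** The input is a set of labelled base traces $(\tau_i,y_i)_{i\le n}$ and a tolerance $\gamma\ge0$.
> 1. Form $\hat{\mathcal R}=\{g\in\mathcal R:\frac1n\sum_i(g(\tau_i)-y_i)^2\le\gamma\}$.
> 2. Return any $\hat\pi^{\rm vb}\in\arg\max_\pi\min_{g\in\hat{\mathcal R}}J_g(\pi)$.

Here the labels are exact, so one may take $\gamma=0$. Appendix B.1 covers noisy labels. For $\delta\in(0,1)$, put
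$$\varepsilon=2\gamma+\frac{2H\log(|\mathcal R|/\delta)}{n}.$$

**Lemma 5.** Let $f\in\mathcal R$ be the true reward. With probability at least $1-\delta$, for every $C$ and every policy $\pi\le C\pi_b$,
$$J_f(\hat\pi^{\rm vb})\ge J_f(\pi)-C\varepsilon .$$

**Proposition 6.** For each $f\in\{r,r^\dagger\}$, some policy $\pi\le(H/\Delta)\pi_b$ has $J_f(\pi)\ge V_f$.

Together these give the formal version of Theorem 2.

> **Theorem 7 (Separation).** Fix any $\rho$, bi-level $r$, base policy $\pi_b$ and expert $\pi_e\in\Pi_\kappa$, for example $\bar\pi_\kappa$. Let $\Delta$ satisfy (2), and let $r,r^\dagger\in\mathcal R$. For every $n$, Algorithm 1 leads by
> $$\Gamma=\frac{\Delta^2}{H}-\frac{H}{\Delta}\,\varepsilon$$
> with probability $\frac12-\delta$ on the family $\{(r,\pi_e),(r^\dagger,\pi_e)\}$. For every VF algorithm, the expected gap is also at least $\Gamma-\delta H$ on one of the two instances.
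>
> In particular, suppose $\tilde\sigma_b\ge\alpha H$ and $H\ge4/\alpha^2$. Take $\Delta=\lfloor\alpha^2H/4\rfloor$ and $\gamma=0$. Then
> $$\Gamma\ge\frac{\alpha^4H}{128}\qquad\text{whenever}\qquad n\ge2^{11}\alpha^{-6}\log(|\mathcal R|/\delta).$$

Since $H\ge H/\sqrt n$, this contains [1, Thm. 5.8]. The order is optimal, because no gap exceeds $H$. A tolerance $\gamma=O(H\log(|\mathcal R|/\delta)/n)$ changes only the constant in the condition on $n$.

For the headline statement we choose the base policy. Let $M_x$ and $m_x$ be the largest and smallest returns at $x$, and put $W=\mathbb E_\rho[M_x-m_x]$.

> **Theorem 8 (A base policy for every reward).** For every $\rho$ and bi-level $r$, there are a base policy and a bi-level reward $r^\ddagger$ with the following property. For every expert $\pi_e$ and every $\mathcal R\ni r,r^\ddagger$, Algorithm 1 leads by $(W-1)/4-2\varepsilon$ with probability $\frac12-\delta$ on $\{(r,\pi_e),(r^\ddagger,\pi_e)\}$.

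When $n=\Omega(H)$ and $\gamma=0$, we have $\varepsilon=O(\log(|\mathcal R|/\delta))$. So Theorem 8 gives [1, Thm. 5.1] whenever $W=\tilde\Omega(\sqrt H)$. The informal statement in [1] leaves this condition implicit. It is necessary for such a gap under $r$, since no two policies differ by more than $W$.

> **Takeaways.**
> - Without labels, one output distribution must serve both rewards, so it misses a target.
> - With labels, heterogeneity already provides enough coverage to approach either target.

**Remark 9 (The intermediate bounds).** The proof does not use [1, Thms. 5.4 and 5.7]. Since they are of independent interest, Appendix B gives short proofs of both.

**Remark 10 (The alternate instance).** Under the twin, the base policy remains heterogeneous and is anti-concentrated (Appendix C.1). The expert remains correct and in $\Pi_\kappa$, but need not be the best policy in that ball. The hard family of [1] has the same feature: it reverses the reward while changing the expert by an amount that vanishes with $n$.

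One could require the expert to be the best in its ball in *every* instance. The claim for all heterogeneous, anti-concentrated base policies is then false (Appendix C.2). When $W=\Omega(H)$, a base policy with a $\sqrt H$ gap still exists (Appendix C.3).

## 6 Discussion, Limitations, and Future Work

In the model of [1], the separation comes from the fact that demonstrations do not determine the reward. It persists even if the VF learner knows the expert exactly.

**Limitations and future work.** Like the original, our result is a worst case over rewards and needs the alternate reward to lie in $\mathcal R$. This enlarges $\mathcal R$ by at most one function. We have not optimized the powers of $\alpha$. We also do not characterize the base policies that give a separation when every expert is optimal in its ball.

# Appendices

## A Proofs from Section 5

### A.1 The verifier-free side

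**Proof of Lemma 3.** If $t_x\ge H$, then $r(\tau)\le t_x$ always holds. Otherwise, by (1), it holds exactly when $r_{H-\lfloor t_x\rfloor}=0$. Since $\lfloor t_x\rfloor\ge\Delta_x$, the event is decided by step $H-\Delta_x$ in both cases. Pay $1$ at steps $H-\Delta_x,\dots,H$ if it holds, and only at step $H$ otherwise. These bits are nondecreasing and have the stated sum. ∎

**Proof of Proposition 4.** Let $p=\Pr_{\rho,\pi}(G)$. Every trace satisfies $r\le\mu_x+\Delta+(H-\Delta)\mathbf 1_G$. Hence
$$V_r-J_r(\pi)\ge\Delta-(H-\Delta)p,\qquad V_{r^\dagger}-J_{r^\dagger}(\pi)=\Delta p .$$
The first quantity is at least $\Delta^2/H$ if $p\le\Delta/H$. Otherwise the second is. ∎

### A.2 The verifier-based side

**Proof of Lemma 5.** Fix $g\in\mathcal R$ such that $D=|g-f|$ has mean greater than $\varepsilon$ under $(\rho,\pi_b)$. The function $D$ takes integer values in $[0,H]$, so $g\in\hat{\mathcal R}$ implies $\sum_iD(\tau_i)\le\sum_iD(\tau_i)^2\le n\gamma$. By Markov's inequality and the bound $e^{-u}\le1-u/2$ on $[0,1]$,
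$$\Pr[g\in\hat{\mathcal R}]\le e^{n\gamma/H}\big(\mathbb E\,e^{-D/H}\big)^n\le e^{n\gamma/H-n\varepsilon/(2H)}=\frac{\delta}{|\mathcal R|}.$$
By a union bound, with probability at least $1-\delta$ every $g\in\hat{\mathcal R}$ has $\mathbb E_{\rho,\pi_b}|g-f|\le\varepsilon$. Also $f\in\hat{\mathcal R}$. So for $\pi\le C\pi_b$,
$$J_f(\hat\pi^{\rm vb})\ge\min_{g\in\hat{\mathcal R}}J_g(\hat\pi^{\rm vb})\ge\min_{g\in\hat{\mathcal R}}J_g(\pi)\ge J_f(\pi)-C\varepsilon .\qquad∎$$

**Proof of Proposition 6.** For $f=r$, take
$$\pi(\tau\mid x)=\pi_b(\tau\mid x)\Big(1+\frac{r(\tau)-\mu_x}{H}\Big).$$
The weight has mean $1$ at each prompt and lies in $[0,2]\subseteq[0,H/\Delta]$. Moreover, $J_r(\pi)=J_r(\pi_b)+\sigma_b^2/H\ge V_r$ by (2).

For $f=r^\dagger$, condition each $\pi_b(\cdot\mid x)$ on $\tau\notin G$. This policy has value $1+\Delta$, so it suffices to show that $\pi_b(G\mid x)\le1-\Delta/H$. If $\mu_x+\Delta\ge H$, no trace at $x$ lies in $G$. Otherwise Markov's inequality gives
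$$\pi_b(G\mid x)\le\frac{\mu_x}{\mu_x+\Delta}\le1-\frac\Delta H .\qquad∎$$

### A.3 The separation

**Proof of Theorem 7.** The policy $\hat\pi^{\rm vf}$ has the same distribution in both instances. By Proposition 4, there is a fixed $f\in\{r,r^\dagger\}$ such that $J_f(\hat\pi^{\rm vf})\le V_f-\Delta^2/H$ with probability at least $\frac12$. In that instance, Lemma 5 and Proposition 6 give $J_f(\hat\pi^{\rm vb})\ge V_f-(H/\Delta)\varepsilon$ with probability at least $1-\delta$. Subtracting proves the first claim.

For the expected gap, choose $f$ by applying Proposition 4 to the averaged policy $\mathbb E\hat\pi^{\rm vf}$. The failure event of Lemma 5 costs at most $\delta H$.

For the last claim, $\sigma_b^2\ge\alpha^2H^2/2$, so $\Delta=\lfloor\alpha^2H/4\rfloor$ satisfies (2). Also $\Delta\ge\alpha^2H/8$. Therefore
$$\Gamma\ge\frac{\alpha^4H}{64}-\frac{16H\log(|\mathcal R|/\delta)}{\alpha^2n}\ge\frac{\alpha^4H}{128}.\qquad∎$$

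**Proof of Theorem 8.** At each prompt, let $\pi_b$ choose a fixed best trace or a fixed worst trace with equal probability. Put
$$\Delta_x=\lfloor(M_x-m_x)/2\rfloor,\qquad r^\ddagger=1+\Delta_x\mathbf 1\{r\le M_x-\Delta_x\}.$$
This reward is bi-level by Lemma 3. The best trace maximizes $r$ and the worst trace maximizes $r^\ddagger$. So each reward has an optimal policy $\pi\le2\pi_b$, and by Lemma 5, Algorithm 1 is within $2\varepsilon$ of optimal with probability at least $1-\delta$.

Every trace at $x$ is at least $\Delta_x$ below the maximum for one of the two rewards. The two suboptimalities of any policy therefore sum to at least $\mathbb E\Delta_x\ge(W-1)/2$, and one of them is at least $(W-1)/4$. Conclude as in the first paragraph of the preceding proof. ∎

## B The Intermediate Bounds of Setlur et al.

Appendix A does not depend on the remaining appendices. These use one standard testing inequality [10, Ch. 2], which follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$. Given $n$ independent samples from $P$ or from $Q$, the two error probabilities of any test have average at least
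$$\tfrac12\Big(1-\sqrt{n\chi^2(P\|Q)/2}\Big). \tag{3}$$

### B.1 Noisy labels

Suppose $y_i=f(\tau_i)+Z_i$, with independent centered Gaussian noise of variance at most $\nu^2$. The class $\mathcal R\ni f$ may now contain arbitrary $[0,H]$-valued functions. Write $\|g\|_n^2=\frac1n\sum_ig(\tau_i)^2$.

The noisy version of Algorithm 1 in [1] computes a least-squares fit $\hat g\in\mathcal R$. It keeps every $g$ with $\|g-\hat g\|_n^2\le\gamma:=8\nu^2\log(|\mathcal R|/\delta)/n$, and rounds the values of these functions to the nearest integer.

A function $g=f+d$ fits at least as well as $f$ only if $\sum_iZ_id(\tau_i)\ge\frac n2\|d\|_n^2$. Given the traces, this has probability at most $\exp(-n\|d\|_n^2/(8\nu^2))$. By a union bound, $\|\hat g-f\|_n^2\le\gamma$ with probability at least $1-\delta$.

On this event $f$ is kept, and every kept $g$ has $\|g-f\|_n^2\le4\gamma$. Since $f$ is integer-valued, rounding at most doubles $|g-f|$, so the bound becomes $16\gamma$. The proof of Lemma 5 now applies to the rounded class with $16\gamma$ in place of $\gamma$. Its conclusion holds with failure probability $2\delta$ and
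$$\varepsilon=\frac{(2H+256\nu^2)\log(|\mathcal R|/\delta)}{n}.$$
All our bounds stated in terms of $\varepsilon$ carry over with these two changes.

### B.2 Competing with the best expert

**Theorem 11 (cf. [1, Thm. 5.7]).** Let $r\in\mathcal R$, and let $\pi_b$ be $c_0$-anti-concentrated at a horizon $h_0\le H$. Assume, as the formal statement in [1] does, that its mean return at horizon $h_0$ is positive at every prompt. Then, with probability at least $1-\delta$,
$$J_r(\bar\pi_\kappa)-J_r(\hat\pi^{\rm vb})\le\varepsilon/c_0 .$$

*Proof.* Mark quantities of the truncated problem by a superscript $0$. Let $\pi$ be $\pi_b$ conditioned, at each prompt, on
$$r^0\ge\mu_x^0+\sigma^0_{b,x}\sqrt{\kappa^0_x}.$$
Then $\pi\le\pi_b/c_0$. By Cauchy–Schwarz, the threshold is at least the mean return of $\bar\pi^0_\kappa$ at $x$. Truncation does not increase $\chi^2$ divergence, so
$$J^0_r(\pi)\ge J^0_r(\bar\pi^0_\kappa)\ge J^0_r(\bar\pi_\kappa).$$
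The threshold is positive, so every trace of $\pi$ has succeeded by step $h_0$ and collects all $H-h_0$ remaining units. Hence $J_r(\pi)\ge J_r(\bar\pi_\kappa)$. Apply Lemma 5. ∎

### B.3 Falling short of the expert

As in the formal version of [1, Thm. 5.4], assume here that $r_{\lfloor H/2\rfloor}=1$ on every trace. Fix $\pi_e\in\Pi_\kappa$ and a partition of the prompts into blocks $\mathcal X_1,\dots,\mathcal X_k$.

Put $b_j=\mathbb E_\rho[\sigma_{e,x}\mathbf 1\{x\in\mathcal X_j\}]$, and let $L$ be the sum of the $\lceil k/4\rceil$ smallest $b_j$. Put $\theta=\sqrt{k/(8n)}$ and $\eta=\theta H/\sigma_{\min}$, where $\sigma_{\min}$ is the least nonzero $\sigma_{e,x}$.

**Theorem 12 (cf. [1, Thm. 5.4]).** Let $n$ be large enough that $\eta\le1$. There are experts $\pi_z$ and bi-level rewards $r_z$, indexed by $z\in\{0,1\}^k$ and including $\pi_e$ and $r$, such that:

1. Each $\pi_z$ lies in $\Pi_{(1+\eta)^2(1+\kappa)-1}$ and has total heterogeneity at most $(1+\eta)\sigma_e^2$ under each $r_{z'}$.
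2. For every VF algorithm there is a $z$ such that, on data from $\pi_z$, with probability at least $1/6$,
$$\max_{z'}\big[J_{r_{z'}}(\pi_z)-J_{r_{z'}}(\hat\pi^{\rm vf})\big]\ge L\sqrt{\frac{k}{32n}} .$$
If the algorithm returns one of these experts, as the formal statement in [1] assumes, the maximum is attained at $z'=z$.

*Proof.* We use Assouad's method [10]. On a block with $z_j=0$, set $\pi_z=\pi_e$ and $r_z=H+1-r$. This return equals the success time $T\le H/2$. It can be paid in the last $T$ steps, so it is bi-level. On a block with $z_j=1$, set $r_z=r$ and
$$\pi_z=\pi_e\cdot\Big(1+\theta\,\frac{r-\mu_{e,x}}{\sigma_{e,x}}\Big),$$
leaving prompts with $\sigma_{e,x}=0$ unchanged.

The weight has mean $1$ and lies in $[0,1+\eta]$. Its upper bound, applied to $\mathbb E_{\rho,\pi_b}(\pi_z/\pi_b)^2$ and to $\mathbb E_{\rho,\pi_z}(r-\mu_{e,x})^2$, proves item 1, since reversing the reward preserves variance at each prompt.

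Let $A_j(\pi)$ be the contribution of block $j$ to $J_r(\pi)-J_r(\pi_e)$. Then $A_j(\pi_z)=\theta b_jz_j$, and the maximum in item 2 equals
$$\sum_j\big|\theta b_jz_j-A_j(\hat\pi^{\rm vf})\big| .$$
If $\hat\pi^{\rm vf}$ is one of the experts, then $z'=z$ selects the correct sign in every term.

Define $\hat z_j=\mathbf 1\{A_j(\hat\pi^{\rm vf})\ge\theta b_j/2\}$. Each wrong bit contributes at least $\theta b_j/2$ to the sum. The one-sample law with $z_j=1$ has $\chi^2$ divergence at most $\theta^2\rho(\mathcal X_j)$ from its neighbour with $z_j=0$. For uniform $z$, (3) and Jensen's inequality show that the expected fraction of wrong bits is at least
$$\frac1k\sum_j\frac12\Big(1-\frac14\sqrt{k\rho(\mathcal X_j)}\Big)\ge\frac38 .$$
So this fraction is at least $1/4$ with probability at least $(\frac38-\frac14)/\frac34=\frac16$. Some fixed $z$ does at least as well as the average, and on this event the sum is at least $\theta L/2$. ∎

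For uniform $\rho$ and $k\le|\mathcal X|/4$, distribute the prompts with $\sigma_{e,x}\ge\tilde\sigma_e$ evenly among the blocks. Each block receives at least $|\mathcal X|/(4k)$ of them, so $L\ge\tilde\sigma_e/16$. This gives the rate $\tilde\sigma_e\sqrt{k/n}$ of [1] for a family of $2^k$ experts.

If also $\sigma_e^2\le\frac65(\mathbb E\sigma_{e,x})^2$, then $\tilde\sigma_e\ge\sigma_e/2$, because a median lies within one standard deviation of the mean.

## C How Good Can the Alternate Instance Be?

### C.1 The twin is heterogeneous and anti-concentrated

Suppose $\tilde\sigma_b\ge\alpha H$ and $\Delta=\lfloor\alpha^2H/4\rfloor\ge1$. Put $p_x=\pi_b(G\mid x)$. We showed that $1-p_x\ge\Delta/H$. At a prompt with $\sigma_{b,x}\ge\alpha H$,
$$4\Delta H\le\sigma_{b,x}^2=\mathbb E[r(r-\mu_x)\mid x]\le H(\Delta+Hp_x),$$
so $p_x\ge3\Delta/H$. The twin's standard deviation $\Delta\sqrt{p_x(1-p_x)}$ is therefore $\Omega(H)$ on prompts of total mass at least $\frac12$.

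Conditioning on $\tau\notin G$ maximizes the twin, at divergence $p_x/(1-p_x)$. So a twin-optimal policy in $\Pi_\kappa$ of least divergence has $\kappa_x\le p_x/(1-p_x)$. Its anti-concentration threshold is at most $1+\Delta(1-p_x)+\Delta p_x=1+\Delta$. Thus $\pi_b$ is $(\Delta/H)$-anti-concentrated for the twin at horizon $H$.

### C.2 With optimal experts, some base policies give no gap

Take one prompt and $0<\kappa\le1$. Let $\pi_b$ be uniform on two traces with returns $H$ and $1$. It has $\sigma_b=(H-1)/2$ and is $\frac12$-anti-concentrated at every horizon.

Under any reward $f$ that distinguishes the two traces, the best expert in $\Pi_\kappa$ gives the better one probability $(1+\sqrt\kappa)/2$. By Hoeffding's inequality, majority vote finds that trace except with probability $e^{-n\kappa/2}$. If $f$ does not distinguish them, either choice is as good.

Now let $\mathcal R$ contain all bi-level rewards. The reward $\min(f,\max_iy_i)$ fits the labels, so the best observed trace is a valid output of Algorithm 1. On every instance, this output beats majority vote with probability at most $e^{-n\kappa/2}$.

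### C.3 With optimal experts, a suitable base policy still gives $\sqrt H$

**Theorem 13.** Suppose $M_x-m_x\ge\alpha H$ on a set $\mathcal X_0$ of prompts of mass at least $\alpha$. Fix $\kappa>0$ and put $q=\alpha^3/(32(1+\kappa))$. For $n\le qH^2$, put $d=\lfloor H\sqrt{q/n}\rfloor$.

There are a base policy and two instances $(r^{(i)},\pi_i)$ such that each $r^{(i)}$ is bi-level, $|r^{(i)}-r|\le d+1$, and $\pi_i$ is optimal in $\Pi_\kappa$ for $r^{(i)}$. If both rewards lie in $\mathcal R$, Algorithm 1 leads on this pair by $\alpha d/2-2\varepsilon/q$ with probability $\frac14-\delta$.

For fixed $\alpha$ and $\kappa$ and $\gamma=0$, the lead is $\Omega(H/\sqrt n)-O(H\log(|\mathcal R|/\delta)/n)$. Its leading term is of order $\sqrt H$ at $n\asymp H$.

*Proof.* Note that $d\ge1$ and $d+1\le2d\le\alpha H/2$. Outside $\mathcal X_0$, let $\pi_b$ play a best trace and set $r^{(i)}=r$.

At $x\in\mathcal X_0$, choose two best traces $u_1,u_2$ that agree through their success step $T=H+1-M_x$ and differ at step $T+1$. Let $\pi_b$ give each of them mass $q/2$, and give mass $1-q$ to a worst trace. Let $U_i$ be the set of traces agreeing with $u_i$ through step $T+1$, and define
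$$r^{(i)}=\max\big\{(M_x-1)\mathbf 1_{U_i},\ \min(r,\,M_x-1-d)\big\}.$$
Maxima and minima of bi-level rewards are bi-level, so $r^{(i)}$ is bi-level. It is within $d+1$ of $r$.

By symmetry, the base means $\mu'_x$ and the total heterogeneity $s^2$ are the same for both rewards. On $\mathcal X_0$, both $u_1$ and $u_2$ exceed the worst trace by at least $\alpha H/2$, and $\mu'_x-m_x\le qH$. Hence
$$s^2\ge\alpha q(1-q)(\alpha H/2)^2\ge q\alpha^3H^2/8 .$$

Set $\pi_i=\pi_b\cdot\big(1+\sqrt\kappa\,(r^{(i)}-\mu'_x)/s\big)$. The weight has mean $1$ and is at least $1-\sqrt\kappa\,qH/s\ge\frac12$. This policy has divergence $\kappa$ and gains $s\sqrt\kappa$ over $\pi_b$, which is optimal by Cauchy–Schwarz.

The two weights differ only on $u_1$ and $u_2$, and there by $\sqrt\kappa\,d/s$. So, for the joint laws of prompt and trace,
$$n\chi^2(\pi_1\|\pi_2)\le\frac{2nq\kappa d^2}{s^2}\le\frac{16\kappa q}{\alpha^3}\le\frac12 .$$

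Guess the index $i$ for which $U_i$ has greater total probability under $(\rho,\hat\pi^{\rm vf})$. By (3), in one instance this guess is wrong with probability at least $\frac14$. When it is wrong, the true $U_i$ has probability at most $\rho(\mathcal X_0)/2$, so $\hat\pi^{\rm vf}$ is at least $\alpha d/2$ below optimal.

An optimal policy plays $u_i$ on $\mathcal X_0$ and follows $\pi_b$ elsewhere, so it is at most $(2/q)\pi_b$. Lemma 5 completes the proof. ∎
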